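\documentclass{amsart}

\title[A cube law for the minimax optimality of $U$-statistics]{A cube law for the minimax optimality of $U$-statistics and resampling-based error estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathptmx,enumerate,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\lVert #1\rVert}
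\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hD}{\widehat{\Delta}}

\begin{document}

\begin{abstract}
The leave-$p$-out estimator of an error rate is a $U$-statistic, so it has least variance among unbiased estimators. We compare it with all estimators.
For every bounded kernel of order $m$ and every $n\ge m$, the largest mean squared error of the $U$-statistic over all distributions is at most $\exp(16\sqrt{m^3/n})$ times the minimax risk for the same parameter. No non-degeneracy is assumed.
The cube cannot be improved: some kernels lose a factor $c\,m^{-7}\exp(c\sqrt{m^3/n})$.
For a bounded loss, and as long as the mean squared error is at least a fixed power of $1/n$, the critical sample size drops to the square of the learning set size $g$. The leave-$p$-out estimator is then asymptotically minimax if $n/(g^2\log n)\to\infty$, and it can lose any power of $n$ if $n\le g^{2-\eta}$ with $\eta>0$.
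For $g$ proportional to $n$, we construct two deterministic binary classifiers whose error rates agree up to a prescribed power of $1/n$ under every distribution, although under one distribution every unbiased estimator of the difference has variance bounded away from zero.
\end{abstract}
\maketitle

\section{Introduction}\label{Intro}
A learning algorithm turns a learning set into a prediction rule. In order to compare two algorithms $M$ and $M'$, rather than two particular rules, one averages their error rates over all learning sets of a given size $g$. The difference $\Delta$ of these unconditional error rates depends on the unknown distribution of the data and has to be estimated from a sample of size $n>g$. This is almost always done by cross-validation.

\citet{Fuchs} observed that the average $\hD$ over all learning-testing splits is a $U$-statistic of order $m=g+1$. They concluded that it has least variance among all unbiased estimators of $\Delta$. For $n\ge 2g+2$, they constructed an estimator $\hat v$ of its variance with the same property. Optimality among unbiased estimators is, however, a weak guarantee, because a $U$-statistic is the only symmetric unbiased estimator of its parameter \citep{Halmos}. The usual competitors of cross-validation, such as the .632+ bootstrap \citep{EfronTib}, accept a bias in exchange for a smaller variance. We therefore ask whether, for two given algorithms, \emph{any} estimator can be substantially better than $\hD$. The competitor may be biased, may be designed for these two algorithms, and may use unlimited computation.

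Answers are known in special situations. For the mean of a variable in $[0,1]$, the sample mean loses exactly the factor $(1+n^{-1/2})^2$ against the minimax estimator \citep{HL}. A $U$-statistic with a fixed non-degenerate kernel attains the asymptotic information bound of \citet{KL}. That statement is not uniform in the kernel, and the bound vanishes in the degenerate case, which comparisons of similar algorithms can approach \citep{BJM}. Minimax rates have been characterized for linear and for separable functionals \citep{DL,PW} and computed for individual kernels, for instance by \citet{TSS}. On the side of cross-validation, \citet{ILW} make an asymptotic comparison with the plug-in estimator, \citet{NUW} bound the error of $K$-fold cross-validation from below, and \citet{OS} compare splitting designs through an exact variance identity. \citet{LB} bound the power of black-box tests which have to be valid for all algorithms at once. We know of no published result which compares an arbitrary $U$-statistic with the best estimator of its own parameter at a finite sample size.

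Our main results are Theorem~\ref{Main} and Theorem~\ref{Sharp}. Let $\rho(m,n)$ be the supremum, over all bounded kernels of order $m$, of the ratio between the largest mean squared error of the $U$-statistic and the minimax risk, both taken over all distributions on the sample space. The two theorems state that, with an absolute constant $c>0$,
\begin{equation}\label{summary}
c\,m^{-7}\exp\bigl(c\sqrt{m^3/n}\bigr)\le\rho(m,n)\le\exp\bigl(16\sqrt{m^3/n}\bigr)\qquad(1\le m\le n).
\end{equation}
Thus $\hD$ and $\hat v$ are asymptotically minimax, including the constant, for every pair of algorithms with a bounded loss as soon as $n/g^3\to\infty$. In general, this fails once $n$ is below a small multiple of $g^3/(\log g)^2$. Theorem~\ref{Local} is a version for shrinking neighbourhoods of a single distribution. Theorem~\ref{Nobody} shows that the cube is also a limit for all other estimators: the worst minimax risk among parameters of order $m$ bounded by one drops from nearly constant to nearly $1/m$ at sample sizes of order $m^3/(\log m)^2$.

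The differences of error rates responsible for the cube are extremely small. If the loss is bounded and only mean squared errors of polynomial size matter, the critical exponent is two. Theorem~\ref{Bounded} proves asymptotic minimaxity in this case for $n/(g^2\log n)\to\infty$. Theorem~\ref{Classifiers} gives counterexamples for $n\le g^{2-\eta}$, using deterministic binary classifiers and the misclassification loss.

The upper bound views a $U$-statistic as a Bayesian bootstrap \citep{Rubin} whose Dirichlet parameter is continued analytically to $-1$. The relation between $U$-statistics and Dirichlet averages goes back at least to \citet{Yamato}. The cube itself is familiar from quantum query complexity \citep{AS}. In particular, a polynomial inequality of \citet{Zhandry}, which underlies the simulation theorem of \citet{Chailloux}, implies that the plug-in estimator of a parameter of order $m$ bounded by one has mean squared error $O(m^3/n)$. Our lower bounds borrow an idea from the collision algorithm of \citet{BHT}.

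Section~\ref{Defs} fixes the notation. Section~\ref{Upper} compares the $U$-statistic with the minimax estimator, and Section~\ref{LocalSection} localizes the comparison. Section~\ref{Lower} contains the lower bounds, and Section~\ref{Practice} discusses what the results do and do not say about the choice of $g$.

\section{Definitions, notation and preliminaries}\label{Defs}
\subsection{Regular parameters and $U$-statistics}
Let $\cZ$ be a measurable space in which points are measurable. A \emph{kernel of order $m$} is a bounded measurable symmetric function $h:\cZ^m\to\R$. It defines the regular parameter $\Theta(P)=\int h\,dP^{\otimes m}$. For independent observations $Z_1,\dotsc,Z_n$ from $P$ with $n\ge m$, the associated $U$-statistic is
\[
U_n=\binom nm^{-1}\sum_{S\subset\{1,\dotsc,n\},\ \abs S=m}h(Z_S).
\]
We do not require $m$ to be minimal. Put
\[
h_P(z)=\int h(z,\cdot)\,dP^{\otimes(m-1)},\qquad \zeta_1(P)=\V_P(h_P),\qquad \Lambda^2=m^2\sup_P\zeta_1(P),
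\]
where the supremum is over finitely supported $P$. Thus $\Lambda^2/n$ is the largest value of the usual first-order variance.

For fixed $P$, let $h_k(z_1,\dotsc,z_k)$ be the integral of $h$ with respect to $(\delta_{z_1}-P)\otimes\dotsm\otimes(\delta_{z_k}-P)\otimes P^{\otimes(m-k)}$, and let $\sigma_k^2=\E_P h_k^2$. The variables $h_{\abs A}(Z_A)$ are orthogonal for different sets $A$, we have $\sigma_1^2=\zeta_1(P)$, and
\begin{equation}\label{Hoeff}
\V_P(h)=\sum_{k=1}^m\binom mk\sigma_k^2,\qquad
\V_P(U_n)=\sum_{k=1}^m\binom mk^2\binom nk^{-1}\sigma_k^2;
\end{equation}
see \citet{Hoeffding} and \citet{Lee}. If $U_{n+1}^{(i)}$ denotes the $U$-statistic of $Z_1,\dotsc,Z_{n+1}$ with $Z_i$ deleted, the jackknife inequality of \citet{ES} reads
\begin{equation}\label{EfronStein}
\V_P(U_n)\le\E_P\sum_{i=1}^{n+1}\bigl(U_{n+1}^{(i)}-U_{n+1}\bigr)^2 .
\end{equation}

\subsection{The difference of error rates}\label{ErrorRates}
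Let $\cZ=\cX\times\mathcal Y$, and let $f_M(z_1,\dotsc,z_g;x)$ be the prediction at $x$ of a deterministic algorithm $M$ which is symmetric in its learning observations. For a bounded loss function $L$, put
\[
\Phi(z_1,\dotsc,z_g;(x,y))=L(f_M(z_1,\dotsc,z_g;x),y)-L(f_{M'}(z_1,\dotsc,z_g;x),y).
\]
The symmetrization of $\Phi$ is a kernel of order $m=g+1$. Its parameter is $\Delta$, and its $U$-statistic is the leave-$p$-out estimator $\hD$ with $p=n-g$. Omitting the second term gives the error rate of a single algorithm. For $n\ge2g+2$, the variance $\V_P(\hD)$ is a regular parameter of order $2g+2$, with a kernel that depends on $n$, and $\hat v$ is its $U$-statistic \citep{Fuchs}.

\subsection{The two risks}
Throughout, $\cP$ is a family of distributions on $\cZ$ which contains all finitely supported ones. This is the condition under which $U_n$ has least variance among unbiased estimators.
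\begin{definition}
The maximal risk of the $U$-statistic and the minimax risk are
\[
V_n=\sup_{P\in\cP}\V_P(U_n),\qquad R_n=\inf_T\sup_{P\in\cP}\E_P\bigl(T(Z_1,\dotsc,Z_n)-\Theta(P)\bigr)^2 ,
\]
where $T$ ranges over all measurable functions.
\end{definition}
Clearly $R_n\le V_n$. Truncating $T$ to the smallest closed interval containing the range of $\Theta$ does not increase its risk, so we only consider bounded $T$.

\subsection{Polynomial inequalities}
We use three classical facts \citep{BE}. By Bernstein's inequality, a trigonometric polynomial $\tau$ of degree at most $m$ satisfies $\sup\abs{\tau'}\le m\sup\abs\tau$. By Markov's inequality, an algebraic polynomial $p$ of degree at most $m$ satisfies $\sup_{[0,1]}\abs{p'}\le2m^2\sup_{[0,1]}\abs p$. By the extremal property of the Chebyshev polynomials, it also satisfies
\begin{equation}\label{Cheb}
\abs{p(0)}\le\biggl(\frac{1+\sqrt{x_0/x_1}}{1-\sqrt{x_0/x_1}}\biggr)^{m}\sup_{[x_0,x_1]}\abs p\qquad(0<x_0<x_1).
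\end{equation}
The letters $c$ and $C$ denote positive constants, absolute unless stated otherwise.

\section{The minimax risk of a regular parameter}\label{Upper}
We show that both $V_n$ and $R_n$ are close to $\Lambda^2/n$. The difficulty is that $\Lambda$ only measures the first term of~\eqref{Hoeff}, while the kernel may be exponentially larger than $\Lambda$. The remaining terms at one distribution therefore have to be controlled by the first term at other distributions.

\subsection{A $U$-statistic is an extrapolated Bayesian bootstrap}
For integers $N>m\ge1$, define
\[
K(m,N)=\prod_{j=1}^m\frac{1+\sqrt{j/N}}{1-\sqrt{j/N}} .
\]
Since $\log\frac{1+y}{1-y}\le 2y/\sqrt{1-y^2}$ and $1-j/N\ge1-j/(m+1)$, we have
\begin{equation}\label{Kbound}
\log K(m,N)\le2\sqrt{\frac{m+1}N}\,\sum_{j=1}^m\sqrt{\frac j{m+1-j}}\le4m\sqrt{\frac{m+1}N}.
\end{equation}

\begin{lemma}\label{Extra}
Let $F:\{1,\dotsc,N\}^{m+1}\to\R$, and let $\bar F$ be its average over all tuples of distinct indices. For $s>0$, let $D=(D_1,\dotsc,D_N)$ be Dirichlet distributed with all parameters equal to $1/(Ns)$. Given $D$, let $I_0,\dotsc,I_m$ be independent with distribution $D$, and put $r(s)=\E F(I_0,\dotsc,I_m)$. Then $r$ is a rational function with $r(-1/N)=\bar F$, and
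\[
\abs{\bar F}\le K(m,N)\sup_{s>0}\abs{r(s)}.
\]
\end{lemma}
\begin{proof}
The indices follow P\'olya's urn scheme. With $c_j$ the number of $l<j$ such that $i_l=i_j$,
\begin{equation}\label{urn}
r(s)=\sum_{i_0,\dotsc,i_m}F(i_0,\dotsc,i_m)\prod_{j=0}^m\frac{1/N+c_js}{1+js}.
\end{equation}
At $s=-1/N$, the $j$-th factor is $(1-c_j)/(N-j)$. The product vanishes if an index is repeated, because $c_j=1$ at the first repetition. Otherwise it is the reciprocal of the number of tuples of distinct indices. Hence $r(-1/N)=\bar F$.

As $c_0=0$, we have $r(s)=p(s)/\prod_{j=1}^m(1+js)$ with a polynomial $p$ of degree at most $m$. The function
\[
f(w)=p(-w^2)\prod_{j=1}^m\bigl(1+\sqrt j\,w\bigr)^{-2}
\]
is bounded and holomorphic on the closed right half-plane, and $\abs{f(iy)}=\abs{r(y^2)}$ for real $y$. By the maximum principle, $\abs{f(N^{-1/2})}\le\sup_{s>0}\abs{r(s)}$. Finally, $f(N^{-1/2})=r(-1/N)/K(m,N)$.
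\end{proof}

The lemma bounds the jackknife variance on every single sample.
\begin{proposition}\label{Jack}
For $N>m$ and arbitrary points $z_1,\dotsc,z_N$,
\[
\sum_{i=1}^N\bigl(U_N^{(i)}-U_N\bigr)^2\le K(m,N)^2\,\Lambda^2/N .
\]
Consequently, $\V_P(U_n)\le K(m,n+1)^2\Lambda^2/(n+1)$ for every $P$ and every $n\ge m$.
\end{proposition}
\begin{proof}
Let $d_i$ be the average of $h(z_S)$ over the $m$-sets $S$ containing $i$, minus its average over those not containing $i$. Then $U_N-U_N^{(i)}=md_i/N$. For $v\in\R^N$ with $\sum v_i^2=N$, apply Lemma~\ref{Extra} to
\begin{equation}\label{Fv}
F(i_0,\dotsc,i_m)=v_{i_0}\bigl(h(z_{i_0},z_{i_2},\dotsc,z_{i_m})-h(z_{i_1},z_{i_2},\dotsc,z_{i_m})\bigr).
\end{equation}
Here $\bar F=N^{-1}\sum v_id_i$. With $Q=\sum D_i\delta_{z_i}$, the Cauchy--Schwarz inequality gives
\[
\abs{\E(F\mid D)}=\Bigl|\sum_iD_iv_i\bigl(h_Q(z_i)-\Theta(Q)\bigr)\Bigr|\le\Bigl(\sum_iD_iv_i^2\Bigr)^{1/2}\zeta_1(Q)^{1/2}.
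\]
Since $\E\sum D_iv_i^2=1$, it follows that $\abs{r(s)}\le\Lambda/m$ for all $s>0$. Maximizing $\bar F$ over $v$ yields $N^{-1}\sum d_i^2\le K(m,N)^2\Lambda^2/m^2$, which is the first claim. The second follows from~\eqref{EfronStein}.
\end{proof}
Since $m^2\zeta_1(P)\le n\V_P(U_n)$ by~\eqref{Hoeff}, letting $n\to\infty$ shows that $m^2\zeta_1(P)\le\Lambda^2$ holds for every $P$, finitely supported or not.

\subsection{An information bound at finite sample size}\label{Curve}
Let $P$ satisfy $\zeta_1(P)>0$, and let $u=(h_P-\Theta(P))/\zeta_1(P)^{1/2}$. For $t\in\R$, put
\[
\psi_t=\cos(t/2)+u\sin(t/2),\qquad dP_t=\psi_t^2\,dP,\qquad\tau(t)=\Theta(P_t).
\]
In $L^2(P)$ we have $\norm{\psi_t}=1$, $\ip{\psi_t}{\partial_t\psi_t}=0$ and $\norm{\partial_t\psi_t}=1/2$. In particular, $P_t$ is a probability distribution. Since $\psi_t^2$ is a linear combination of $1$, $\cos t$ and $\sin t$, the function $\tau$ is a trigonometric polynomial of degree at most $m$. From $\tau'(t)=2m\int(h_{P_t}-\Theta(P_t))\psi_t\,\partial_t\psi_t\,dP$ we obtain
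\begin{equation}\label{tauprime}
\tau'(0)=m\zeta_1(P)^{1/2},\qquad\abs{\tau'(t)}\le m\zeta_1(P_t)^{1/2}\le\Lambda .
\end{equation}
The following lemma is an instance of the van Trees inequality \citep{GL}.

\begin{lemma}\label{vT}
If $P$ is finitely supported and $\zeta_1(P)>0$, then for every $b>0$
\[
\sqrt{R_n}\ge\frac{m\zeta_1(P)^{1/2}-\frac b2\sup\abs{\tau'''}}{\sqrt{n+1/b}} .
\]
\end{lemma}
\begin{proof}
All $P_t$ are finitely supported, so they belong to $\cP$. Let $\pi_b$ be the density of $\mathcal N(0,b)$, and put $\Psi(t,z)=\pi_b(t)^{1/2}\prod_{i=1}^n\psi_t(z_i)$. With respect to $dt\,dP^{\otimes n}$, we have $\int(\partial_t\Psi)^2=(n+1/b)/4$. For a bounded estimator $T$, integration by parts and the Cauchy--Schwarz inequality give
\[
\int\tau'\pi_b\,dt=\int(T-\tau)\,\partial_t(\Psi^2)\le\Bigl(\int(T-\tau)^2\Psi^2\Bigr)^{1/2}\sqrt{n+1/b}.
\]
The last integral is at most the maximal risk of $T$. By Taylor's formula, the left-hand side is at least $\tau'(0)-\frac b2\sup\abs{\tau'''}$.
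\end{proof}

\subsection{The minimax theorem}
\begin{theorem}\label{Main}
For every kernel of order $m$ and every $n\ge m$,
\[
\frac{\Lambda^2}{(\sqrt n+2m)^2}\le R_n\le V_n\le\frac{\Lambda^2}n\exp\bigl(12\sqrt{m^3/n}\bigr).
\]
In particular, $V_n\le\exp\bigl(16\sqrt{m^3/n}\bigr)R_n$.
\end{theorem}
The constants depend neither on the sample space nor on the size of the kernel.
\begin{proof}
The bound on $V_n$ follows from Proposition~\ref{Jack} and~\eqref{Kbound}, because $8m\sqrt{2m/n}\le12\sqrt{m^3/n}$. For the bound on $R_n$, we may assume $\Lambda>0$. By~\eqref{tauprime} and Bernstein's inequality, $\abs{\tau'''}\le m^2\Lambda$. Apply Lemma~\ref{vT} with $1/b=m(\sqrt n+2m)$, and let $m\zeta_1(P)^{1/2}$ tend to $\Lambda$. This gives
\[
\sqrt{R_n}\ge\frac\Lambda{\sqrt n+2m}\cdot\frac{\sqrt n+3m/2}{\sqrt{n+m\sqrt n+2m^2}}\ge\frac\Lambda{\sqrt n+2m}.
\]
The last assertion follows from $(1+2m/\sqrt n)^2\le\exp(4m/\sqrt n)$.
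\end{proof}

By Section~\ref{ErrorRates}, the theorem applies to both estimators of \citet{Fuchs}.
\begin{corollary}\label{CV}
Let $n/(g+1)^3\to\infty$. Then the maximal mean squared errors of $\hD$ and of $\hat v$ over $\cP$ are at most $1+o(1)$ times the minimax risks for $\Delta$ and for $\V_P(\hD)$, respectively. The $o(1)$ is uniform over all sample spaces, all bounded losses and all pairs of deterministic symmetric algorithms.
\end{corollary}

\subsection{Kernels bounded by one}
For the misclassification loss, we have $\abs h\le1$. The comparison then extends to smaller samples, at the price of an additive term.
\begin{theorem}\label{Bounded}
Let $\abs h\le1$ and $n\ge m$. Then
\begin{enumerate}[\upshape(a)]
\item $\sqrt{V_n}\le\sqrt{R_n}+3m/n$;
\item $V_n\le\exp\bigl(20m\sqrt{\lambda/n}\bigr)\bigl(R_n+m^2e^{-2\lambda}/n\bigr)$ for every $\lambda\ge1$.
\end{enumerate}
In particular, $V_n/R_n\to1$ along every sequence of such kernels for which $n/(m^2\log n)\to\infty$ and $V_n\ge n^{-A}$ with a fixed $A>0$.
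\end{theorem}
\begin{proof}
(a) Since $\V_P(h)\le1$ and $\binom mk/\binom nk\le(m/n)^k$, equation~\eqref{Hoeff} gives $\Lambda^2\le m$ and $\sqrt{V_n}\le\Lambda/\sqrt n+m/n$. We may assume $\Lambda>0$. In the notation of Section~\ref{Curve}, $\psi_t=e^{it/2}e_++e^{-it/2}e_-$, where $e_\pm=(1\mp iu)/2$ are orthogonal with squared norm $1/2$. Hence the squared norm of $\partial_t^j\psi_t^{\otimes m}$ is the $2j$-th moment of half a sum of $m$ independent signs. For $j=1,2,3$, it is at most $m/4$, $3m^2/16$ and $15m^3/64$. Leibniz' rule, applied to $\tau=\ip{\psi_t^{\otimes m}}{h\psi_t^{\otimes m}}$, yields
\[
\abs{\tau'''}\le\tfrac18\bigl(2\sqrt{15}+6\sqrt3\bigr)m^{3/2}\le3m^{3/2}.
\]
Lemma~\ref{vT} with $b=(mn)^{-1/2}$ now gives
\[
\sqrt{R_n}\ge\frac\Lambda{\sqrt n}\Bigl(1-\frac12\sqrt{\frac mn}\Bigr)-\frac{3m}{2n}\ge\frac\Lambda{\sqrt n}-\frac{2m}n .
\]

(b) For $\lambda>m$, this follows from Theorem~\ref{Main}. Let $\lambda\le m$, and put $N=n+1$, $s_0=\lambda/(2m^2)$ and $\delta=\max(\Lambda/m,e^{-\lambda})$. Let $r$ belong to the function~\eqref{Fv}. For complex $s$ with $\abs s\le s_0$, compare the weights in~\eqref{urn} with the probabilities belonging to $\abs s$. Since $\abs F\le2\abs{v_{i_0}}$ and $I_0$ is uniformly distributed, we obtain
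\[
\abs{r(s)}\le2\prod_{j=1}^m\frac{1+js_0}{1-js_0}\le2e^{3m^2s_0}\le\delta e^{4\lambda}.
\]
So $r(-w^2)$ is holomorphic on the right half-disc of radius $\sqrt{s_0}$. It is bounded by $\delta$ on the diameter and by $\delta e^{4\lambda}$ on the arc. At a real point $w$, the arc has harmonic measure $(4/\pi)\arctan(w/\sqrt{s_0})$. If $Ns_0>1$, the maximum principle for the subharmonic function $\log\abs{r(-w^2)}$ therefore gives
\[
\abs{\bar F}=\abs{r(-1/N)}\le\delta\exp\Bigl(\frac{16\lambda}{\pi\sqrt{Ns_0}}\Bigr)\le\delta\exp\bigl(8m\sqrt{\lambda/N}\bigr).
\]
If $Ns_0\le1$, the same bound follows from $\abs{\bar F}\le2\le\delta e^{4\lambda}$. As in Proposition~\ref{Jack}, we conclude that $V_n\le(m^2\delta^2/n)\exp(16m\sqrt{\lambda/n})$. Together with $\Lambda^2/n\le e^{4m/\sqrt n}R_n$ from Theorem~\ref{Main}, this proves (b).

For the last assertion, take $\lambda=(A+1)\log n$ in (b).
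\end{proof}

\section{Local optimality}\label{LocalSection}
The worst case over $\cP$ may be attained far from the distribution of the data. The next theorem compares the variance at a given $P$ with the minimax risk $R_n(P,\epsilon)$ over all distributions at total variation distance at most $\epsilon$ from $P$.

\begin{theorem}\label{Local}
Let $\epsilon\to0$ and $n\epsilon^2/m^3\to\infty$. Then
\[
\V_P(U_n)\le(1+o(1))\,R_n(P,\epsilon),
\]
uniformly over all kernels of order $m$ and all distributions $P$.
\end{theorem}
For fixed $m$, any radius of larger order than $n^{-1/2}$ is allowed. The left-hand side is the full variance, so the statement keeps its meaning when $\zeta_1(P)=0$.
\begin{proof}
It suffices to prove the claim with $R_n(P,2\epsilon)$ on the right. Let $\zeta$ be the supremum of $\zeta_1(P')$ over all $P'=(1-\epsilon)P+\epsilon Q$ with finitely supported $Q$. We compare both sides with $m^2\zeta/n$.

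First, let $H(z_1,\dotsc,z_{m-1})\in L^2(P)$ be the function whose value at $z$ is the integral of $h$ with respect to $(\delta_z-P)\otimes\bigotimes_j(P+\epsilon(\delta_{z_j}-P))$. Expanding the product gives
\[
H(z_1,\dotsc,z_{m-1})=\sum_{A\subset\{1,\dotsc,m-1\}}\epsilon^{\abs A}h_{\abs A+1}(\cdot,z_A).
\]
Let $N=\floor{\epsilon^2(n-1)}$, which eventually exceeds $m$, and let $\bar H$ be the $U$-statistic of $H$ on $N$ observations from $P$. By orthogonality, the inequality $\binom N{k-1}\le\epsilon^{2(k-1)}\binom{n-1}{k-1}$ and~\eqref{Hoeff},
\[
\E\norm{\bar H}^2=\sum_{k=1}^m\epsilon^{2(k-1)}\frac{\binom{m-1}{k-1}^2}{\binom N{k-1}}\sigma_k^2
\ge\sum_{k=1}^m\frac1k\frac{\binom{m-1}{k-1}^2}{\binom{n-1}{k-1}}\sigma_k^2=\frac n{m^2}\V_P(U_n).
\]
On the other hand, $\int H\,dQ^{\otimes(m-1)}=h_{P'}-\int h_{P'}\,dP$. Its squared norm is $\V_P(h_{P'})\le\zeta/(1-\epsilon)$, because $P'\ge(1-\epsilon)P$. Apply Lemma~\ref{Extra}, with two dummy indices, to the inner product of $H$ with an arbitrary unit vector. This gives $\norm{\bar H}^2\le K(m,N)^2\zeta/(1-\epsilon)$ on every sample. Since $K(m,N)\to1$ by~\eqref{Kbound}, we obtain
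\begin{equation}\label{step1}
\V_P(U_n)\le(1+o(1))\,m^2\zeta/n .
\end{equation}

Second, fix such a $P'$ with $\zeta_1(P')>0$, and let $P_t$ and $\tau$ be as in Section~\ref{Curve}, starting from $P'$. The total variation distance of $P_t$ from $P'$ is at most $\abs t/2$. So $P_t$ lies within $2\epsilon$ of $P$ for $\abs t\le\epsilon$. Let $T$ be a bounded estimator with risk at most $R$ on this neighbourhood, and put $e(t)=\E_{P_t}T$. For $\abs t\le\epsilon$, we have $\abs{e(t)-\tau(t)}\le\sqrt R$ and
\[
\abs{e'(t)}=2\abs{\ip{(T-\tau(t))\psi_t^{\otimes n}}{\partial_t\psi_t^{\otimes n}}}\le\sqrt{nR}.
\]
With $t_0=(\epsilon/(m\sqrt n))^{1/2}$, it follows that
\[
\abs{\frac{\tau(t)-\tau(-t)}{2\sin t}}\le\sqrt R\,\Bigl(\sqrt n+\frac1{t_0}\Bigr)\frac\epsilon{\sin\epsilon}\qquad(t_0\le t\le\epsilon).
\]
The quotient on the left is a polynomial of degree less than $m$ in $\sin^2(t/2)$, and its value at zero is $\tau'(0)=m\zeta_1(P')^{1/2}$. Since $t_0\sqrt n\to\infty$ and $mt_0/\epsilon\to0$, inequality~\eqref{Cheb} gives $m^2\zeta_1(P')\le(1+o(1))nR$. Taking the supremum over $P'$ and the infimum over $T$, and using~\eqref{step1}, completes the proof.
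\end{proof}

\begin{remark}
Let $\cP_0$ be any model, for instance a parametric one. Under the conditions of the theorem, the maximal risk of $U_n$ over $\cP_0$ is at most $1+o(1)$ times the minimax risk over the $\epsilon$-enlargement of $\cP_0$. An estimator which exploits the model thus loses its advantage once a misspecification of larger order than $\sqrt{m^3/n}$ is admitted.
\end{remark}

\section{Sharpness of the sample size conditions}\label{Lower}
In this section, the sample space is finite and $\cP$ consists of all distributions on it.

\subsection{Parameters that are small under every distribution}
Let $\cX$ have $d$ elements, let $1\le k\le a$, and let $\varphi$ be a polynomial with $\varphi(0)=1$. For independent $X_1,X_2,\dotsc$ from $P$, write $B=\{X_1,\dotsc,X_a\}$. For every $k$-element subset $A$ of $\cX$, define
\[
W_P(A)=\E\Bigl(\one\bigl\{\abs B=a,\ \{X_1,\dotsc,X_k\}=A\bigr\}\,\varphi(P(B))\Bigr).
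\]
Replacing each power $P(B)^j$ by $\one\{X_{a+1},\dotsc,X_{a+j}\in B\}$ shows that $W_P(A)$ is a regular parameter of order $a+\deg\varphi$. On pairwise distinct arguments, its kernel before symmetrization is simply $\one\{\{X_1,\dotsc,X_k\}=A\}$. The factor $\varphi(P(B))$ is therefore invisible on a sample without ties, but it damps the parameter whenever $P$ is concentrated.

\begin{lemma}\label{Weights}
For every $P$, we have $\sum_AW_P(A)^2\le k!\,a^{-k}\sup_{0\le x\le1}x^k\varphi(x)^2$.
\end{lemma}
\begin{proof}
The event $\{X_1,\dotsc,X_k\}=A$ has probability $k!\prod_{x\in A}P(x)$. By the Cauchy--Schwarz inequality,
\[
\sum_AW_P(A)^2\le k!\,\E\Bigl(\one\{\abs B=a\}\,\varphi(P(B))^2\prod_{j=1}^kP(X_j)\Bigr).
\]
By symmetry, the product may be replaced by its average over all $k$-subsets of $\{1,\dotsc,a\}$. On the event $\abs B=a$, this average is at most $(P(B)/a)^k$ by Maclaurin's inequality.
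\end{proof}

Our principal choice of $\varphi$ is
\begin{equation}\label{cutoff}
\varphi(\sin^2t)=\biggl(\frac{\sin((2\ell+1)t)}{(2\ell+1)\sin t}\biggr)^k,\qquad\ell=\floor{a/k}.
\end{equation}
This polynomial has degree $k\ell\le a$, and $x^k\varphi(x)^2\le(2\ell+1)^{-2k}\le(k/a)^{2k}$. So $W_P(A)$ has order $2a$ and
\begin{equation}\label{sigma}
\sum_AW_P(A)^2\le(k/a)^{3k}.
\end{equation}
The cube arises as in \citet{BHT}. One factor $a$ comes from the size of $B$. Two more come from the fact that a polynomial of degree $a$ resolves probabilities of order $a^{-2}$.

To pass from one distribution to all of them, we use the usual grid argument for random polynomials \citep{Kahane}.
\begin{lemma}\label{Grid}
Let $\Theta$ be a random regular parameter of order $m$ on $\cX$. Suppose that $\pr(\abs{\Theta(P)}>\sigma t)\le4e^{-t^2/2}$ for every $P$ and $t>0$. Then, with probability at least $1-e^{-d}$,
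\[
\sup_P\Theta(P)^2\le C\sigma^2d\log(2md).
\]
\end{lemma}
\begin{proof}
Put $\alpha=1/(4m^2)$, and let the grid consist of the distributions whose probabilities are multiples of $\alpha/d$. Let $P^*$ maximize $\abs\Theta$. Round the entries of $(1-\alpha)P^*$ up to such multiples, and put the remaining mass on one point. The result is a grid point of the form $(1-\alpha)P^*+\alpha Q$ with a distribution $Q$. By Markov's inequality on the segment from $P^*$ to $Q$, the value of $\abs\Theta$ there is at least half its maximum. A union bound over the at most $(4m^2d+1)^d$ grid points finishes the proof.
\end{proof}

\subsection{The exponent three}
\begin{theorem}\label{Sharp}
For all $1\le m\le n$, there is a kernel of order $m$ on a finite set such that
\[
V_n\ge c\,m^{-7}\exp\bigl(c\sqrt{m^3/n}\bigr)R_n>0 .
\]
For $1\le g<n$, the same holds with $g$ in place of $m$ for the estimator $\hD$ of a suitable pair of algorithms which predict class probabilities and are evaluated by the Brier score.
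\end{theorem}
\begin{proof}
Put $a=\floor{m/2}$ and $k=\floor{(a^3/(e^3n))^{1/2}}\le a$. Suppose that $k\ge1$, so that $n\le m^3$ and $m\ge2$. Let $d=m^6$, take $\varphi$ from~\eqref{cutoff}, and put
\[
\Theta(P)=\sum_Aq(A)W_P(A)
\]
with independent uniform signs $q(A)$. This parameter has order $2a\le m$. By~\eqref{sigma}, Hoeffding's inequality and Lemma~\ref{Grid}, with probability at least $1-e^{-d}$,
\begin{equation}\label{small}
\sup_P\Theta(P)^2\le Cm^7(k/a)^{3k}.
\end{equation}

Let $P_0$ be uniform on $\cX$. A sample of size $n$ has no ties with probability at least $1-n^2/(2d)\ge1/2$. On such a sample, $U_n$ is the mean of $q(A)$ over its $\binom nk$ subsets of size $k$. Hence $J=\E_{P_0}(U_n^2\,\one\{\text{no ties}\})$ lies in $[0,1]$, and its mean over the signs is at least $\frac12\binom nk^{-1}$. As $e^{-d}\le2^{-n-2}\le\frac14\binom nk^{-1}$, some choice of signs satisfies both~\eqref{small} and
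\[
J\ge\frac14\binom nk^{-1}\ge\frac14\Bigl(\frac k{en}\Bigr)^k .
\]
By the choice of $k$, we have $a^3/(enk^2)\ge e^2$. Thus $J\ge\mu\sup_P\Theta(P)^2$ with $\mu=e^{2k}/(4Cm^7)$. The estimator zero shows that $R_n\le\sup_P\Theta(P)^2$. If $\mu\ge2$, then
\[
V_n\ge J-\Theta(P_0)^2\ge J/2\ge\mu R_n/2,
\]
and $R_n>0$ by Theorem~\ref{Main}. This is the claim. If $\mu<2$ or $k=0$, the claimed factor is at most one for small $c$, and every non-constant parameter will do.

For the second statement, take the kernel $h$ just constructed for $m=g$ and scale it so that $\abs h\le1$. Let $\mathcal Y=\{0,1\}$. Let $M$ and $M'$ predict the probabilities $(1+h)/2$ and $(1-h)/2$, where $h$ is evaluated at the predictors of the learning set. The difference of their squared errors is
\begin{equation}\label{embed}
\Phi=(1-2y)\,h(x_1,\dotsc,x_g).
\end{equation}
Hence $\sup\abs\Delta\le\sup\abs\Theta$, and $\hD=U_n$ when $Y=0$ almost surely. The same argument applies.
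\end{proof}

Theorems~\ref{Main} and~\ref{Sharp} together prove~\eqref{summary}, which has the following consequence.
\begin{corollary}
Let $m\to\infty$ and $n=n(m)\ge m$. Then $\rho(m,n)$ is bounded by a fixed power of $m$ if and only if $\liminf n(\log m)^2/m^3>0$.
\end{corollary}

\subsection{The exponent two for binary classifiers}
The scaling in the last proof makes $\Delta$ very small. By Theorem~\ref{Bounded}, this is unavoidable for $n\ge g^{2+\eta}$. For $n\le g^{2-\eta}$, the failure occurs at polynomial scale.

\begin{theorem}\label{Classifiers}
Let $4\le g<n\le g^2$ and $1\le k\le g/2$. There are two deterministic symmetric binary classifiers on a finite predictor space, and a distribution $P_0$, such that under the misclassification loss
\[
\sup_P\Delta(P)^2\le Cg^5\Bigl(\frac kg\Bigr)^k,\qquad\E_{P_0}\hD^2\ge\frac18\Bigl(\frac g{2n}\Bigr)^k .
\]
\end{theorem}
\begin{proof}
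We construct a kernel $h$ of order $g$ with values in $\{-1,0,1\}$. Let $M$ predict class one if $h=1$, and let $M'$ do so if $h=-1$; otherwise they predict class zero. Then~\eqref{embed} holds again. So it suffices to prove the two bounds for $\Theta$ and $U_n$.

Let $d=g^4$. For a $g$-element set $S\subset\cX$, let $v_S$ be the unit vector with entries $\binom gk^{-1/2}\one\{A\subset S\}$, indexed by the $k$-element sets $A$. Let $G$ be a standard normal vector with the same index set, and let $\xi_S$ be standard normal variables, all independent. Put $h=0$ on arguments with a tie, and otherwise
\[
h(S)=\sign\bigl(\ip G{v_S}+\xi_S\bigr).
\]
Then $\Theta(P)=\sum_Sp_Sh(S)$, where $p_S=g!\prod_{x\in S}P(x)\le g!/g^g\le(k/g)^k$.

Fix $P$. Given $G$, the summands are independent and $\sum p_S^2\le(k/g)^k$. Moreover, $\E(\Theta(P)\mid G)=\sum_Sp_S\,\chi(\ip G{v_S})$, where $\chi(y)=\E\sign(y+\xi_S)$ is odd and $0\le\chi'\le1$. This is a centred function of $G$ with Lipschitz constant at most $\norm{\sum_Sp_Sv_S}$. Take $a=\floor{g/2}$ and $\varphi(x)=(1-x)^{g-a}$. The probability that $X_1,\dotsc,X_g$ are distinct and $\{X_1,\dotsc,X_k\}=A$ is at most $W_P(A)$. So Lemma~\ref{Weights} and $g/a<e$ give
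\[
\Bigl\lVert\sum_Sp_Sv_S\Bigr\rVert^2\le\binom gk\sum_AW_P(A)^2\le\Bigl(\frac ga\Bigr)^k\sup_{x\ge0}x^ke^{-gx}\le\Bigl(\frac kg\Bigr)^k .
\]
By Hoeffding's inequality and the Gaussian concentration inequality for Lipschitz functions \citep{BLM}, Lemma~\ref{Grid} applies with $\sigma^2=4(k/g)^k$. The first bound thus holds with probability at least $1-e^{-d}$.

For $S\ne S'$, we have $\E\,h(S)h(S')=\frac2\pi\arcsin(\ip{v_S}{v_{S'}}/2)\ge\ip{v_S}{v_{S'}}/\pi$. The lower bound also holds for $S=S'$. On a fixed sample without ties, let $\bar v$ be the mean of $v_S$ over its $g$-element subsets. The mean of $U_n^2$ over $(G,\xi)$ is then at least
\[
\frac{\norm{\bar v}^2}\pi=\frac1\pi\binom gk\binom nk^{-1}.
\]
Under the uniform distribution, the sample has no ties with probability at least $1/2$. Furthermore, $U_n^2\le1$ and $e^{-d}\le(\frac1{2\pi}-\frac18)2^{-n}$. So some realization of $(G,\xi)$ satisfies the first bound together with $\E\,U_n^2\ge\frac18\binom gk/\binom nk\ge\frac18(g/(2n))^k$.
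\end{proof}

\begin{remark}\label{Conseq}
Fix $k$ and let $g\to\infty$. If $n\le g^{2-\eta}$ and $\eta k>5$, then eventually $V_n\ge n^{-k}$ and $V_n/R_n\ge c_kg^{\eta k-5}$. So the exponent two in Theorem~\ref{Bounded} cannot be lowered. If $n/g$ is bounded and $k>5$, the two error rates agree up to $O(n^{(5-k)/2})$ under every distribution, while $\V_{P_0}(\hD)$ stays bounded away from zero. Since $\hD$ has least variance, the latter is true of every unbiased estimator of $\Delta$, and hence of every cross-validation scheme with data-independent splits and learning set size $g$.
\end{remark}

\subsection{A lower bound for all estimators}
One might hope that the failure below the cube is due to unbiasedness alone, and that some other estimator always comes close to $\Lambda^2/n$ once $n$ is well above $m^2$. This is not so. If $\abs\Theta\le1$, then $\Lambda\le m$ by~\eqref{tauprime} and Bernstein's inequality. At $n=cm^3/(\log m)^2$, the quantity $\Lambda^2/n$ is thus at most $m^{-1+o(1)}$, but the minimax risk can be almost constant.

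\begin{theorem}\label{Nobody}
For every $\eta\in(0,1)$, there are $c_\eta,C_\eta>0$ such that the following holds for all large $m$.
\begin{enumerate}[\upshape(a)]
\item If $n\ge C_\eta m^3/(\log m)^2$, then every regular parameter of order $m$ with $\abs\Theta\le1$ satisfies $V_n\le m^{-1+\eta}$.
\item There is a regular parameter of order $m$ with $\abs\Theta\le1$ which satisfies $R_n\ge m^{-\eta}$ for all $n\le c_\eta m^3/(\log m)^2$.
\end{enumerate}
\end{theorem}
Part (b) hides the sign of the parameter in a spiked Gaussian tensor and uses a second moment computation of the kind found in \citet{MRZ}. Bounded polynomials on the discrete cube which are hard to evaluate in a similar sense are known from the forrelation problem \citep{AA,BS}.
\begin{proof}
Part (a) follows from Theorem~\ref{Main} with $\Lambda\le m$ and $C_\eta=(24/\eta)^2$.

For (b), put
\[
a=\floor{m/2},\quad k=\floor{(\eta/7)\log m},\quad N=\lceil9(a/k)^3\rceil,\quad\gamma=e^{-28/\eta},\quad\sigma^2=(k/a)^{3k}.
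\]
Then $N\gamma^k\to0$. Since $R_n$ is non-increasing in $n$, it suffices to treat $n=\floor{\gamma kN/2}$, which is of order $m^3/(\log m)^2$.

\emph{The parameter.} Let $\cX=\{1,\dotsc,k\}\times\{1,\dotsc,N\}\times\{\pm1\}$, and take $\varphi$ from~\eqref{cutoff}. Define $w_P\in(\R^N)^{\otimes k}$ by
\[
w_P(i_1,\dotsc,i_k)=\sum_{s\in\{\pm1\}^k}s_1\dotsm s_k\,W_P\bigl(\{(j,i_j,s_j):1\le j\le k\}\bigr).
\]
By~\eqref{sigma}, $\norm{w_P}^2\le2^k\sigma^2$. For every tensor $G$, the parameter $\Theta_G(P)=\ip G{w_P}$ has order $2a\le m$.

For $x=(x_1,\dotsc,x_k)$ with $x_j\in\{\pm1\}^N$, let $P_x$ be uniform on the $kN$ points $(j,i,x_{ji})$, and let $v_x=N^{-k/2}x_1\otimes\dotsm\otimes x_k$. Then $w_{P_x}=\kappa v_x$, where
\[
\kappa=N^{k/2}\binom{kN}k^{-1}\pr(\abs B=a)\,\varphi\Bigl(\frac a{kN}\Bigr).
\]
For large $m$, we have $\pr(\abs B=a)\ge1-a^2/(2kN)\ge1/2$. If $\sin^2t=a/(kN)$ with $0<t<\pi/2$, then $\sin t\le k/(3a)\le1/(2\ell+1)$. Hence $(2\ell+1)t\le\pi/2$ and $\varphi(a/(kN))\ge(2/\pi)^k$. With $\binom{kN}k\le(eN)^k$ and $N\le10(a/k)^3$, we obtain
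\begin{equation}\label{kappa}
\kappa^2\ge200^{-k}\sigma^2/4 .
\end{equation}

\emph{The prior.} Let $x$ be uniform, let $\omega$ be a uniform sign, and let $G_0$ be a standard normal tensor, all independent. Put
\[
G=G_0+\omega\beta v_x,\qquad\beta^2=2^{-k}N/4 .
\]
Given these variables, draw the sample from $P_x$. We have $\beta\to\infty$ and
\begin{equation}\label{value}
\Theta_G(P_x)=\kappa\bigl(\omega\beta+\ip{G_0}{v_x}\bigr),
\end{equation}
where the last inner product is standard normal. Call $G$ good if
\begin{equation}\label{good}
\sup_P\Theta_G(P)^2\le C\,2^k\sigma^2kN\log m .
\end{equation}
Apply Lemma~\ref{Grid} to $\Theta_{G_0}$, and bound the contribution of $\omega\beta v_x$ by $\beta\norm{w_P}$. This shows that, for a suitable $C$, the tensor $G$ is good with probability tending to one.

\emph{The sign is hidden.} With probability tending to one, the sample reveals at most $\gamma N$ coordinates of each $x_j$, by Chebyshev's inequality. Condition on such a sample and on $\omega$. The other coordinates of $x$ are still independent uniform signs. Let $x'$ be a conditionally independent copy of $x$. The conditional density of $G$ with respect to the law of $G_0$ has second moment
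\[
\E\exp\bigl(\beta^2\ip{v_x}{v_{x'}}\bigr)
\]
under that law. Let $u_j$ be $1/N$ times the sum of $x_{ji}x'_{ji}$ over the unrevealed coordinates $i$, and let $u_*=\max_j\abs{u_j}\le1$. Then $\abs{\ip{v_x}{v_{x'}}}\le(\gamma+u_*)^k\le2^k(\gamma^k+u_*^k)$. Also, $\E\exp(3Nu_j^2/8)\le2$, by comparison of moments with a normal variable. Distinguishing whether or not $u_*\le N^{-1/3}$, we bound the second moment by
\[
\exp(N\gamma^k)\Bigl(\exp(N^{1-k/3})+2k\exp(-N^{1/3}/8)\Bigr),
\]
which tends to one. The sample is independent of $\omega$. Therefore the joint laws of $G$ and the sample under $\omega=1$ and under $\omega=-1$ are at total variation distance $o(1)$.

\emph{Conclusion.} Let $T$ be the conditional mean of $\Theta_G(P_x)$ given $G$ and the sample. Its sign equals $\omega$ with probability at most $1/2+o(1)$. By~\eqref{value}, with probability at least $1/2-o(1)$, the tensor $G$ is good and $\abs{T-\Theta_G(P_x)}\ge\kappa\beta/2$. So there is a good $G$ for which the conditional mean squared error of $T$ is at least $\kappa^2\beta^2/10$. This error is the Bayes risk for $\Theta_G$ under the conditional law of $x$ given $G$, and hence a lower bound for its minimax risk. Dividing $\Theta_G$ by its supremum norm and using~\eqref{kappa} and~\eqref{good}, we obtain
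\[
R_n\ge\frac{c\,800^{-k}}{k\log m}\ge m^{-\eta}
\]
for large $m$, because $\log800<7$.
\end{proof}

\section{The choice of the learning set size}\label{Practice}
For a loss with values in $[0,1]$, the results give three guarantees for every pair of deterministic symmetric algorithms. The largest root mean squared error of $\hD$ never exceeds the best possible one by more than $3(g+1)/n$. The ratio of the two tends to one if $n/(g^2\log n)\to\infty$, provided that the error is at least a fixed power of $1/n$. It tends to one without this proviso if $n/g^3\to\infty$.

The data example of \citet{Fuchs} has $n=62$ and $g=26$. Our bounds are uninformative at these sizes, and Remark~\ref{Conseq} shows that no asymptotic guarantee for arbitrary classifiers exists at such a ratio $g/n$. In particular, the condition $n\ge2g+2$, which makes the variance unbiasedly estimable, does not make $\hD$ nearly minimax. The counterexamples are artificial, and we make no claim that any algorithm in common use behaves like them.

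We have not tried to optimize the constants. For $n$ between $m^3/(\log m)^2$ and $m^3$, inequality~\eqref{summary} does not decide whether $\rho(m,n)$ stays bounded. The range in which every $U$-statistic is minimax up to a constant is therefore determined only up to the factor $(\log m)^2$.

\end{document}
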